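# Treewidth Is the Price of Sparse Preconditioning for Every Sparsity Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsified second-order methods restrict the preconditioner to the edges of a graph, in the hope of matching the best preconditioner with that pattern. We determine how closely any online algorithm can do this, for every graph. If the graph has $n$ vertices and treewidth $\tau\ge1$, and the horizon $T$ is at least a fixed power of $n$, then the optimal ratio between regret and the best sparse regret bound in hindsight is $\sqrt{\tau\log T}$, up to a factor polylogarithmic in $\tau$. The number of nonzero entries is irrelevant: a pattern with three off-diagonal entries per row can be almost as hard to compete with as all dense matrices. The main contribution is the lower bound, which needs no chordality or other structural assumption. It combines two new constructions. The first is an adversary that imitates a dense $k\times k$ preconditioner with $O(k\log^2k)$ nonzero entries. The second is a graph minor theorem showing that every graph of treewidth $\tau$ can carry out any linear circuit of size $\tau/\mathrm{polylog}\,\tau$.

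## 1 Introduction

Full-matrix Adagrad [2] and the online Newton step [3] adapt to correlations between parameters, at a cost quadratic in the dimension. The SONew method of Devvrit et al. [1] avoids this cost by fixing a graph $G$ on the parameters and allowing off-diagonal entries of the preconditioner only on its edges. For banded graphs the update takes linear time.

Much less is known about what such a pattern can deliver. The analysis in [1] covers the tridiagonal case and recovers the worst-case rate of gradient descent. Regret analysis for other graphs is left there as future work. The question matters because natural patterns need not be banded. A weight matrix suggests a two-dimensional grid, and a sparse expander couples all parameters through short paths. Both have $O(n)$ entries, so one might expect them to be easy to learn.

In this paper we show that they are not, and we identify the quantity that decides. Let $\rho_T(G)$ be the smallest factor within which an online algorithm can match the regret bound of the best fixed $G$-sparse preconditioner. For every graph of treewidth $\tau\ge1$ and every $T\ge n^C$, we prove

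$$
\frac{c\sqrt{\tau\log T}}{\log^C(2\tau)}\;\le\;\rho_T(G)\;\le\;C\sqrt{\tau\log T},\tag{1}
$$

where $c,C>0$ are absolute constants. The lower bound applies to all algorithms, whatever their time and memory.

The upper bound follows by combining known tools. The lower bound is easy when $G$ contains a clique of size $\tau+1$, as chordal graphs do. For general graphs, the usual approaches stop polynomially short. A cubic expander has treewidth $\Theta(n)$, but its clique and grid minors have order $O(\sqrt n)$, which accounts only for a factor $n^{1/4}$. Random signs on fixed gradient directions also cannot give more than $n^{1/4}$ (Proposition 3.6). We reach $n^{1/2}$, up to logarithms, by letting each gradient direction store the earlier random outcomes.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ for the base-2 logarithm. For a graph $G$, let $S(G)$ be the space of real symmetric matrices indexed by $V(G)$ whose off-diagonal entries vanish outside $E(G)$. Its positive semidefinite and positive definite members form $S(G)^+$ and $S(G)^{++}$. The *size* of a graph is its number of vertices plus edges. The set of edges leaving a vertex set $S$ is $\partial S$. All implied constants are absolute.

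### 2.1 Treewidth and minors

The *treewidth* of $G$ is the least $\tau$ such that $G$ lies in a chordal graph whose cliques have at most $\tau+1$ vertices. Cholesky factorization in a perfect elimination order of that chordal graph creates no fill. Hence there are sets $J_1,\dots,J_n$, each of size at most $\tau+1$, such that every $X\in S(G)^{++}$ has the form

$$
X=\sum_{j=1}^n l_jl_j^T,\qquad \operatorname{supp}l_j\subseteq J_j.\tag{2}
$$

A graph $F$ is a *minor* of $G$ if its vertices can be assigned disjoint connected *branch sets* in $G$, with an edge between the branch sets of any two adjacent vertices. Such an assignment is a *model*. If $F$ is subcubic (has maximum degree at most 3), this is equivalent to $G$ containing a subdivision of $F$.

## 3 The Price of a Sparsity Graph

### 3.1 Regret against the best sparse preconditioner

In round $t$, the learner plays $w_t\in\mathbb R^n$ and receives a convex loss $f_t$ with gradient $g_t$ at $w_t$, where $\|g_t\|\le1$. Its regret against $u$ is $R_T(u)=\sum_{t\le T}(f_t(w_t)-f_t(u))$. For a damping parameter $\epsilon\ge0$, put $H_t=\epsilon I+\sum_{i\le t}g_ig_i^T$.

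Consider the update $w_{t+1}=w_t-Xg_t$ with $w_1=0$ and a fixed $X$. The regret decomposition from which SONew is derived [1, Section 3.1] gives $R_T(u)\le\frac12u^TX^{-1}u+\frac12\operatorname{Tr}(XH_T)$. The best such bound available to the pattern $G$ is

$$
\mathcal B_G(u)=\inf_{X\in S(G)^{++}}\frac{u^TX^{-1}u+\operatorname{Tr}(XH_T)}2=\inf_{X\in S(G)^{++}}\sqrt{u^TX^{-1}u\cdot\operatorname{Tr}(XH_T)}.
$$

The *price* $\rho_T(G)$ is the infimum of those $\rho\ge0$ for which some learner guarantees $\mathbb E R_T(u)\le\rho\,\mathcal B_G(u)+T^{1/4}$, for all linear loss sequences and all $\|u\|\le1$, with $\epsilon=\sqrt T$. These choices of damping and additive term are only for definiteness. Both bounds below cover a wide range of each.

### 3.2 Sparsifying the adversary

Against dense preconditioners, an adversary hides a vector $a$ in the matrix $aa^T$ and reveals its coordinates one at a time. The following definition isolates what this strategy needs.

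**Definition 3.1.** Fix $n\ge2$. A graph $F$ with at most $n$ vertices *encodes $k$ numbers with exponent $d$* if there are vectors $v_0(a),\dots,v_k(a)\in\mathbb R^{V(F)}$, defined for $a=(a_0,\dots,a_k)\in\{1\}\times[-1,1]^k$, such that:

1. $\|v_i(a)\|\le n^d$, and $v_i(a)$ depends only on $a_1,\dots,a_{i-1}$.
2. For every $a$ and every $\eta\in(0,1]$, some $X\in S(F)^+$ with $\|X\|\le(n/\eta)^d$ satisfies $|v_i(a)^TXv_j(a)-a_ia_j|\le\eta$ for all $i,j$.

The complete graph $K_{k+1}$ encodes $k$ numbers, with $v_i=e_i$ and $X=aa^T$. Far fewer edges suffice.

**Theorem 3.2 (Encoding with nearly linear size).** *For every $k\ge1$, there is a graph $F_k$ of size $O(k\log^2(2k))$ that encodes $k$ numbers with exponent $O(1)$, for any $n\ge|V(F_k)|$.*

The construction starts from the following identity, in which $a_s=0$ for $s\notin\{0,\dots,k\}$:

$$
a_ia_j=\sum_sa_sa_{i+j-s}-\sum_{s\ge1}a_{i-s}a_{j+s}-\sum_{s\ge1}a_{j-s}a_{i+s}.\tag{3}
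$$

If $v_i$ stores the history $(a_{i-1},a_{i-2},\dots)$, each term on the right is a Hankel form, which a Fourier transform makes sparse. The proof is in Appendix A.1.

We next need to place $F_k$ inside an arbitrary graph of treewidth $k\,\mathrm{polylog}\,k$. It need not be a minor, since the host may be planar. However, linear constraints allow two wires to cross in the plane.

The *crossbar* $W_r$ is built as follows. Start with $r$ *input* vertices, which are the current vertices of $r$ rows. A *swap* acts on two adjacent rows with current vertices $x$ (upper) and $y$ (lower). It adds vertices $s,x',y'$ and the triangles $xys$, $ysx'$, $sx'y'$. Then $y'$ becomes current in the upper row and $x'$ in the lower row. The rules

$$
s=x+y,\qquad x'=s-y,\qquad y'=s-x'\tag{4}
$$

exchange the values carried by the two rows. We obtain $W_r$ from a fixed sequence of $\binom r2$ swaps that reverses the order, so every two values are swapped once.

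A *crossbar expansion* of a graph is obtained by choosing vertex-disjoint cliques, deleting their edges, and attaching to each a new crossbar whose inputs are the vertices of that clique.

**Theorem 3.3 (Embedding with crossbars).** *There is a constant $C$ such that the following holds for all sufficiently large $\tau$. If $G$ has treewidth $\tau$ and $F$ has size at most $\tau/\log^C\tau$, then there is a graph $G^*$ such that $F$ is a minor of $G^*$ and some crossbar expansion of $G^*$ is a minor of $G$.*

The proof is in Appendix A.2. The embedding must have no congestion, because one coordinate of a gradient cannot hold two independent values.

### 3.3 Regret bound analysis

Our main result is the following.

**Theorem 3.4 (Lower bound for every graph).** *There are constants $c,C>0$ with the following property. Let $G$ have $n$ vertices and treewidth $\tau\ge1$, let $T\ge n^C$, and let $0\le\epsilon\le\sqrt T$. For every learner, possibly randomized, there are a fixed sequence of linear losses with $\|g_t\|\le1$ and a point $u$ with $0<\|u\|\le1$ such that*

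$$
\mathbb E R_T(u)\;\ge\;\frac{c\sqrt{\tau\log T}}{\log^C(2\tau)}\,\mathcal B_G(u)+T^{1/4}.
$$

In outline, Theorems 3.2 and 3.3 imply that $G$ encodes $k=\tau/\mathrm{polylog}\,\tau$ numbers. The adversary generates $\Theta(\log T)$ random digits of each number, one digit per phase. The learner cannot predict any digit, while a single sparse preconditioner chosen afterwards profits from all of them. Appendix A.3 gives the details, and also proves the matching upper bound.

**Proposition 3.5 (Upper bound).** *Let $\Lambda=4\ln(nT)+2(\tau+1)\ln(1+T)$ and $\epsilon\ge9\Lambda$. Given the sets in (2), a deterministic learner using $O(n(\tau+1)^2)$ operations per round guarantees $R_T(u)\le\sqrt\Lambda\,\mathcal B_G(u)+1$ for all convex losses and all $\|u\|\le1$.*

Together these statements prove (1).

### 3.4 The directions must depend on the past

The adversary of Theorem 3.4 ignores the learner, but it chooses directions according to its own earlier coin flips. This dependence is necessary.

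**Proposition 3.6.** *Let $\epsilon>0$ and $f_t(w)=\xi_t\langle y_t,w\rangle$, where the $y_t$ are fixed and the $\xi_t$ are independent uniform signs. The learner $w_t=0$ satisfies $R_T(u)\le\varrho\,\mathcal B_G(u)$ for all $u$, for a random variable $\varrho$ with $\mathbb E\varrho^2\le1+\sqrt{2(n+|E(G)|)}$.*

The proof is in Appendix A.4.

## 4 Related Work

McMahan and Streeter [4] compare an adaptive method with the best regret bound over a family of matrices. Gupta et al. [5] and Xie et al. [6] give general analyses of structured preconditioners. The latter requires a matrix algebra and points to tridiagonal matrices as a case outside its scope. In those two works the structure is imposed on the inverse of our $X$.

For dense matrices, bounds of the type in Proposition 3.5 are due to Cutkosky and Orabona [7] and Mhammedi and Koolen [8]. We use a simplified form of the potential in [8] on each set $J_j$, and add the iterates as in [9]. The closest lower bound we know is that of Luo et al. [10], who show that a $\sqrt n$ factor is necessary in a dense, affine-invariant setting. Extracting many digits from one number is the threshold argument of online classification [11].

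Colin de Verdière [12] connected kernels of sparse positive semidefinite matrices with minors, triangulated grids and treewidth. Our use of large penalties to imitate contraction follows that line of work. Identity (3) is of displacement-rank type [13]. The dyadic decomposition used to evaluate it comes from online multiplication [14], and (4) is the classical crossover of planar circuits [15].

Graphs of large treewidth are known to embed sparse graphs with small congestion [16, 17]. Theorem 3.3 replaces congestion by crossbars. Its proof borrows several routing techniques:

- well-linked clusters, chosen by a potential and divided into groups [20, 21];
- random assignment of vertices to terminals [30];
- splitting a highly connected graph for the cut-matching game [19];
- random walks to random midpoints [22];
- the counting induction of [23] and the subdivision trick of [29].

## 5 Results for Specific Patterns

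Table 1 evaluates (1) for several patterns. In the rows marked $\Theta$, no polylogarithmic factor is lost, since Lemmas A.2 and A.7 apply directly to a clique.

| Pattern | Nonzero entries | Treewidth | $\rho_T(G)/\sqrt{\log T}$ |
|---|---|---|---|
| Tridiagonal | $\Theta(n)$ | $1$ | $\Theta(1)$ |
| Band size $b$ | $\Theta(bn)$ | $b$ | $\Theta(\sqrt b)$ |
| Square grid | $\Theta(n)$ | $\Theta(n^{1/2})$ | $\tilde\Theta(n^{1/4})$ |
| Three-dimensional grid | $\Theta(n)$ | $\Theta(n^{2/3})$ | $\tilde\Theta(n^{1/3})$ |
| Cubic expander | $\Theta(n)$ | $\Theta(n)$ | $\tilde\Theta(n^{1/2})$ |
| Dense | $n^2$ | $n-1$ | $\Theta(n^{1/2})$ |

*Table 1: The price for $T\ge n^C$. The notation $\tilde\Theta$ hides powers of $\log n$.*

**Dimension-free guarantees.** A family of patterns has price $O(\sqrt{\log T})$, with a constant independent of $n$, if and only if its treewidth is bounded.

**Fill-in.** Let $G'$ be a chordal completion of $G$ with the same treewidth. Then $\mathcal B_{G'}\le\mathcal B_G$, yet the two prices agree up to polylogarithmic factors. Omitting the fill-in can only weaken the benchmark, and it barely improves the ratio.

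## 6 Conclusions and Future Work

Treewidth determines, up to polylogarithmic factors, the price of competing with the best preconditioner on any sparsity graph. The results have several limitations: 1) the exponent of the logarithm in Theorem 3.4 is large, and we do not know whether the loss can be removed; 2) the hard instances use very ill-conditioned preconditioners and say nothing about typical training runs; 3) the learner of Proposition 3.5 differs from SONew, and we do not claim that SONew attains the bound; 4) for independent gradients, Proposition 3.6 indicates that a different graph parameter is relevant, and we have not identified it.

## A Supplementary material

Auxiliary notation is local to each of A.1–A.4.

### A.1 Properties of linear circuits

A *circuit* on a graph $F$ consists of an ordering of $V(F)$, a set of input vertices, and a rule $x_i=\sum_{j\in P_i}c_{ij}x_j$ for each remaining vertex $i$. Here $P_i$ is a possibly empty set of earlier vertices, and $P_i\cup\{i\}$ is a clique of $F$. Let $A=I-(c_{ij})$, where $c_{ij}=0$ if $i$ is an input. The map $E$ from input values to the values at all vertices consists of the input columns of $A^{-1}$.

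The first lemma makes a form positive semidefinite while almost preserving it on the range of $E$.

**Lemma A.1.** *Let $Y\in S(F)$ satisfy $E^TYE\succeq0$, and let $M\ge\max(1,\|A\|,\|A^{-1}\|,\|Y\|)$. For every $\eta\in(0,1]$, there is $X\in S(F)^+$ with $\|E^T(X-Y)E\|\le\eta$ and $\|X\|\le4M^8/\eta$.*

*Proof.* Let $Q=\sum_iA_i^TA_i$, summed over the non-input rows $A_i$ of $A$. Each row is supported on a clique, so $Q\in S(F)^+$. Also $QE=0$ and $\|Q\|\le M^2$.

Write any vector as $x=y+z$, with $y$ in the range of $E$ and $z$ orthogonal to it. From $x=A^{-1}(Ax)$ we get $\|z\|^2\le M^2x^TQx$. Put $\delta=\eta/M^2$. Since $y^TYy\ge0$,

$$
x^TYx\ge-2M\|y\|\|z\|-M\|z\|^2\ge-\delta\|y\|^2-(2M^2/\delta)\|z\|^2 .
$$

Thus $X=Y+\delta I+(2M^4/\delta)Q$ is positive semidefinite. It satisfies $E^T(X-Y)E=\delta E^TE$, and both bounds follow. ∎

#### A.1.1 Proof of Theorem 3.2

By padding $a$ with zeros, we may assume that $m=k+1$ is a power of two. For $z=(z_0,\dots,z_k)$, define $p_s=\sum_ia_{i-s}z_i$ for $1\le s\le k$, and $p_0=0$. Multiplying (3) by $z_iz_j$ and summing gives

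$$
\Big(\sum_ia_iz_i\Big)^2=\sum_{i,j}(a*a)_{i+j}z_iz_j-2\sum_{s,j}a_{s+j}p_sz_j,\tag{5}
$$

where $*$ denotes convolution.

Let $\zeta$ be a primitive $2m$-th root of unity, and write $\hat x_\omega=\sum_ix_i\zeta^{\omega i}$. Every sequence $h_0,\dots,h_{2m-1}$ has an expansion $h_s=\sum_\omega\check h_\omega\zeta^{\omega s}$ with $|\check h_\omega|\le\max_s|h_s|$. Therefore

$$
\sum_{i,j=0}^kh_{i+j}x_iy_j=\sum_\omega\check h_\omega\hat x_\omega\hat y_\omega .
$$

Taking real parts, the right side of (5) becomes a real quadratic form $Y$ in the real and imaginary parts of the $\hat z_\omega$ and $\hat p_\omega$. Its coefficients are $O(m)$, and it couples only the four variables that share the same $\omega$.

We now build a circuit with inputs $z$, storing each complex number as two real ones. For each dyadic interval $I\subseteq\{0,\dots,k\}$ with left half $I_L$ and right half $I_R$, a separate block computes

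$$
p^I_s=\sum_{i\in I_R,\ j\in I_L,\ i-j=s}a_jz_i,\qquad1\le s<|I|.
$$

This is a convolution. The block applies a fast Fourier transform to $z|_{I_R}$, multiplies pointwise by coefficients determined by $a|_{I_L}$, and transforms back. It uses $O(|I|\log|I|)$ gates.

Each pair $j<i$ lies in $I_L\times I_R$ for exactly one $I$, so $p=\sum_Ip^I$. We compute these sums by binary addition trees, and compute $\hat z$ and $\hat p$ by two more fast Fourier transforms.

The circuit has bounded fan-in, $O(m\log^2m)$ gates and depth $O(\log m)$. Its wiring does not depend on $a$. Let $F_k$ be the graph on its inputs and gates in which each gate forms a clique with its arguments, and the four variables for each $\omega$ form a clique. Then $F_k$ has the required size and $Y\in S(F_k)$.

The coefficients of the circuit are $O(1)$, except in the pointwise multiplications, where they are $O(m)$. Each directed path meets at most one such multiplication. An entry of $A^{-1}$ is a sum over directed paths of products of coefficients, so $\|A\|$ and $\|A^{-1}\|$ are $m^{O(1)}$.

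Set $v_i(a)=Ee_i$. On input $e_i$, every block with $i\notin I_R$ is identically zero. Every other block has coefficients that depend only on the $a_j$ with $j<i$. All coefficients outside the blocks are constants. This proves condition 1 of Definition 3.1. By (5), $E^TYE=aa^T$, so Lemma A.1 gives condition 2. ∎

#### A.1.2 Transferring an encoding

**Lemma A.2.** *Let $F'$ have at most $n$ vertices. Suppose that $F$ is a minor of $F'$, or that $F'$ is a crossbar expansion of $F$. If $F$ encodes $k$ numbers with exponent $d\ge1$, then $F'$ does so with exponent $O(d)$.*

*Proof.* We define a circuit on $F'$, independent of $a$, whose inputs are indexed by $V(F)$.

For a minor, choose one input in each branch set and copy its value along a spanning tree of that set. Set all other vertices to zero. The entries of $A^{-1}$ are then 0 or 1.

For a crossbar expansion, use the rules (4). A unit change at any one vertex changes the outputs of its swap by at most 1 each, and later swaps only permute these changes. Hence the entries of $A^{-1}$ have absolute value at most 2.

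In both cases $\|A\|,\|A^{-1}\|\le2n$. Moreover, for each edge $ij$ of $F$, some edge of $F'$ has ends that carry exact copies of inputs $i$ and $j$.

Take $X\in S(F)^+$ from Definition 3.1 with accuracy $\eta/2$. Place its diagonal on the inputs and its off-diagonal entries on these edges. The resulting $Y\in S(F')$ has $E^TYE=X$ and $\|Y\|\le n\|X\|$. Apply Lemma A.1 with accuracy $\eta/(2n^{2d})$, and use the vectors $Ev_i(a)$. ∎

### A.2 Embedding with crossbars

*Proof sketch of Theorem 3.3.* We partition a minor of $G$ into well-linked clusters with polylogarithmic boundary, and divide each cluster into a few cells. A grid inside each cluster lets its cells behave as a clique. We then show that the resulting cell graph contains every small graph as an ordinary minor. To do so, we join expanding sets of clusters by a sparse random family of short walks that rarely share a cell.

#### A.2.1 Known results

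A *separation* is a pair $(A,B)$ of vertex sets that cover the graph, with no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. A vertex set $M$ is *$s$-linked* if, after the deletion of any $s$ or fewer vertices, some component contains more than $\frac23|M|$ vertices of $M$. The separation $(A,B)$ *points to* $M$ if $|B\cap M|>\frac23|M|$. A graph has *edge expansion* $\beta$ if $|\partial S|\ge\beta|S|$ whenever $S$ has at most half of the vertices.

Besides the Chernoff and Cheeger inequalities, we use the following results.

**(F1)** [17, Theorem 1.1] A graph of treewidth $\tau$ has a subcubic minor with $\tau^{O(1)}$ vertices and treewidth $\Omega(\tau/\log^{O(1)}\tau)$.

**(F2)** (Reed; see [18, Lemma 2.13]) A graph of treewidth $t$ has a set $Z$ of $\Omega(t)$ vertices such that $|\partial S|\ge\min(|Z\cap S|,|Z\setminus S|)$ for all $S$.

**(F3)** [24, 25] There is a constant $c_0\ge1$ with the following property. Let $1\le r\le h$, let $M$ be $(2h)^{c_0}$-linked, and let $Y$ be a set of $r$ vertices. Suppose that no separation $(A,B)$ of order less than $r$ that points to $M$ has $Y\subseteq A$. Then there is a model of the $h\times h$ grid such that:

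- each of the first $r$ branch sets in the first column contains a vertex of $Y$;
- no separation $(A,B)$ of order less than $h$ that points to $M$ has an entire row in $A$.

This is [24, Theorem 1.2], applied to the tangle of separations that point to $M$. Its proof [24, 2.2] requires only a grid of side $r(h+2r)+1$ consistent with that tangle. Such a grid exists when the linkedness is polynomial in its side [25, Section 4.2].

**(F4)** [26] For an integer $j\ge1$, a connected weighted graph on $N$ vertices has at most $N^{O(j)}$ cuts of weight at most $j$ times the minimum.

**(F5)** [27] Let $m$ be even. In each round of a game, a player names a bisection of an $m$-element set and receives an arbitrary perfect matching across it. Within $O(\log^2m)$ rounds, the player can ensure with positive probability that the multigraph formed by the matchings has edge expansion $1/2$.

**(F6)** [28, Theorem 1.1] For some constant $c_1$, an $m$-vertex graph with maximum degree at most $D$ and edge expansion $\beta<1$ contains as a minor every graph of size at most $\frac m{c_1\log m}(\beta/D)^{c_1}$.

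#### A.2.2 Clusters and cells

Let $\tau$ be large, and put $\ell=\log\tau$. By (F1) and (F2), $G$ has a connected subcubic minor $G_0$ with $\tau^{O(1)}$ vertices and a set $Z$ as in (F2), with $|Z|\ge\tau/\ell^{O(1)}$. Set

$$
\delta=\frac1{4c_0+2},\qquad q=\ell^{11/\delta},\qquad\gamma=q^{1-\delta},\qquad\alpha=\frac1{6\log q}.
$$

Then $q/\gamma=\ell^{11}$ and $q\le|Z|/4$.

Attach a *stub*, meaning an edge with only one end, to each vertex of $Z$. The *outer edges* of a set $S$ are the edges of $\partial S$ and the stubs in $S$. Let $b(S)$ be their number. By the choice of $Z$,

$$
|\partial S|\ge b(S)/2\quad\text{whenever }|S\cap Z|\le|Z|/2.\tag{6}
$$

**Lemma A.3.** *The set $V(G_0)$ has a partition into connected clusters $K$ with $b(K)\le q$ such that:*

1. *If a cluster is split into two parts carrying $x\le y$ of its outer edges, then at least $\alpha x$ edges join the parts.*
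2. *Every union $S$ of clusters has $b(S)\ge\min(q,\operatorname{vol}(S)/2)$, where $\operatorname{vol}(S)=\sum_{K\subseteq S}b(K)$.*

*Proof.* Let $\psi(x)=x(1+\log x/\log q)$. On $[1,q]$ we have $x\le\psi(x)\le2x$ and $\psi'\le3$. Among the partitions with all $b(K)\le q$, which include the partition into singletons, choose one minimizing $\sum_K\psi(b(K))$.

If $b(S)\le q$, then merging $S$ into one cluster is allowed. Hence $\operatorname{vol}(S)\le\psi(b(S))\le2b(S)$, which proves part 2.

Suppose that a split as in part 1 has only $e<\alpha x$ joining edges. Both parts have at most $x+y\le q$ outer edges, and

$$
\psi(x+e)+\psi(y+e)\le\psi(x)+\psi(y)+6e<\psi(x)+\psi(y)+x/\log q\le\psi(x+y).
$$

This contradicts minimality. Finally, every component of a cluster carries an outer edge, so part 1 implies that clusters are connected. ∎

Partition each cluster into connected *cells* as follows. Root a spanning tree of the cluster at a leaf, and repeatedly remove a lowest subtree that carries at least $\gamma$ outer edges of the cluster. Merge any remainder into the last subtree removed. If no subtree is removed, the whole cluster is one cell. Every cell carries at most $4\gamma$ outer edges of its cluster. In a cluster with several cells, each carries at least $\gamma$, so there are at most $q/\gamma$ cells.

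The *cell graph* $\mathcal J$ has the cells as its vertices. Two cells are adjacent if they lie in the same cluster or are joined by an edge of $G_0$.

**Lemma A.4.** *Every subcubic minor $F$ of $\mathcal J$ is a minor of a graph $G^*$ that has a crossbar expansion which is a minor of $G_0$.*

*Proof.* Fix a subdivision of $F$ in $\mathcal J$, and represent each of its edges between different clusters by an edge of $G_0$. We modify each cluster $K$ that has several cells. All separations below are separations of $G_0[K]$.

Let $Y$ consist of the ends in $K$ of the representing edges, together with one vertex from each cell. Then $|Y|\le4q^\delta$. Let $M$ be the set of vertices of $K$ that carry outer edges. Each vertex carries at most four, so $|M|\ge\gamma/2$.

*The set $M$ is highly linked.* Delete $s\le(64q^{2\delta})^{c_0}$ vertices from $K$. Consider the components that carry at most half of the outer edges of $K$. By Lemma A.3(1), these components and the deleted vertices together carry at most $3s/\alpha+4s$ outer edges. This is less than $\gamma/6$, since $(2c_0+1)\delta=1/2$ and $q$ is large. So a single component carries all the other outer edges. It contains more than $\frac23|M|$ vertices of $M$, and it meets every cell.

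*Choosing the roots.* Among the separations $(A,B)$ that point to $M$ and have $Y\subseteq A$, take one of minimum order $r$. The separation $(Y,K)$ qualifies and $K$ is connected, so $1\le r\le4q^\delta$. By the preceding paragraph, every cell meets $B\setminus A$.

We claim that $Y'=A\cap B$ satisfies the hypothesis of (F3). Otherwise, some $(A',B')$ of order less than $r$ points to $M$ and has $Y'\subseteq A'$. The separation $(A\cup A',B\cap B')$ then has order less than $r$, because its separator lies in $A'\cap B'$. Its second side contains more than a third of $M$, and hence contains the large component. So it points to $M$, contradicting the minimality of $r$.

*Finding a crossbar.* Apply (F3) to $Y'$ with $h=2r^2$. Each of the $r$ root branch sets contains exactly one vertex of $Y'$. The other branch sets have a connected union that avoids $Y'$ and includes the last row. They therefore lie in $B\setminus A$. Intersecting a root branch set with $B$ keeps it connected and keeps its edge to the second column.

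Hence $G_0[B]$ contains a model of $W_r$ rooted at $Y'$. Indeed, a swap is realized on four new columns by labelling its upper row $(x,s,s,y')$ and its lower row $(y,y,x',x')$. The other rows repeat their current labels, and equal labels are contracted. This uses $1+4\binom r2\le h$ columns and no edge within the first column.

*Defining $G^*$.* In each such cluster, delete $B\setminus A$ and make $Y'$ a clique. Call the result $G^*$. We have just shown that expanding these cliques gives a minor of $G_0$.

For a cell $D$ of $K$, the set $D\cap A$ is nonempty. Each of its components meets $Y'$, because $D$ is connected and meets $B\setminus A$. Thus the sets $D\cap A$ are connected and pairwise adjacent in $G^*$. All representing edges survive, so $F$ is a minor of $G^*$. ∎

It remains to show that every graph of size at most $\tau/\ell^C$ is a minor of $\mathcal J$, for a suitable constant $C$.

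#### A.2.3 Hubs and links

Let $\Gamma$ be the multigraph obtained by contracting the clusters, keeping the stubs. A cluster $K$ has degree $b(K)$, and the total volume is $N=\tau^{O(1)}$. Put $\phi=1/(16\log N)$. Call $U\subseteq V(\Gamma)$ *expanding* if every bipartition of $U$ is crossed by at least $\phi$ times the smaller volume in edges. Fix a maximal family of disjoint expanding sets, each of volume at least $q$, and call its members *hubs*.

Every set $S$ disjoint from the hubs satisfies

$$
|\partial S|\ge\operatorname{vol}(S)/8.\tag{7}
$$

To see this, split $S$ along violating bipartitions until all pieces are expanding. Each unit of volume lies on the smaller side at most $\log N$ times, so at most $\operatorname{vol}(S)/16$ edges are cut. By maximality, each piece $P$ has volume less than $q$. Then (6) and Lemma A.3(2) give $|\partial P|\ge\operatorname{vol}(P)/4$. Summing over the pieces, and subtracting twice the number of cut edges, proves (7). In particular, a hub exists.

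Consider the lazy walk on $\Gamma$. It stays put with probability $1/2$, and otherwise crosses a uniformly chosen outer edge, staying put if that edge is a stub. The degree measure is stationary. So if we start a walk at each $x$ with weight $\deg x$, each edge is crossed with total weight at most 1 per step. We use two versions of this walk.

- By (7) and the Dirichlet form of Cheeger's inequality, the walk from any vertex avoids the hubs for $t$ steps with probability at most $\sqrt Ne^{-\Omega(t)}$. Choose $t_0=O(\ell)$ so that this is at most $1/2$. Let $\pi_x$ be the law of the walk from $x$, stopped on reaching a hub and conditioned to do so within $t_0$ steps. It is trivial if $x$ lies in a hub.
- For $x$ in a hub $U$, let the walk stay put whenever it would leave $U$. By Cheeger's inequality, after $t_1=O(\ell^3)$ steps it is at each $y\in U$ with probability at least $\deg y/(2\operatorname{vol}U)$. Let $\nu_{x,y}$ be its law conditioned on ending at $y$, and put $\nu_x=\sum_{y\in U}\frac{\deg y}{\operatorname{vol}U}\nu_{x,y}$.

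Each of $\pi_x$ and $\nu_x$ is at most twice the corresponding unconditioned law. With starting weights $\deg x$, they therefore load each edge by at most $2t_0$ and $2t_1$, respectively.

A *link* $\lambda$ is an edge or stub of $\Gamma$, together with one walk in the support of $\pi_x$ from each of its ends $x$. Its *weight* $\mu_\lambda$ is the product of the probabilities of these walks. Its *tips* are their final vertices, which lie in hubs.

Let $A$ be a nonempty proper subfamily of the hubs. Write $\mu(A)$ for the total weight of the edge links with exactly one tip in $A$, and $z(A)$ for the total weight of the stub links with their tip in $A$. The stub links have total weight $|Z|$. If $z(A)\le|Z|/2$, then

$$
\mu(A)\ge\max(q,z(A))/4.\tag{8}
$$

To prove this, send each vertex $x$ of $\Gamma$ to a hub independently according to $\pi_x$. Let $S$ be the union of the clusters sent to $A$. Then $\mu(A)=\mathbb E|\partial S|$. Both $S$ and its complement contain a hub, so (6) and Lemma A.3(2) give $|\partial S|\ge q/4$. The variable $\zeta=|S\cap Z|$ has mean $z(A)$ and variance at most $qz(A)$. Hence

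$$
\mu(A)\ge\mathbb E\frac{\zeta(|Z|-\zeta)}{|Z|}\ge z(A)\frac{|Z|/2-q}{|Z|}\ge\frac{z(A)}4 .
$$

The *footprint* of a set of edges and stubs of $\Gamma$ is the set of cells containing their ends in $G_0$. The footprint of a walk is that of the edges it crosses. A connected set of edges and stubs has a connected footprint in $\mathcal J$. For a link $\lambda$ and a cell $D$, define

$$
\sigma_\lambda(D)=\mathbf 1[D\in\text{footprint}(\lambda)]+\sum_{\text{tips }x\text{ of }\lambda}\ \Pr_{W\sim\nu_x}[D\in\text{footprint}(W)].
$$

Then $\sum_D\sigma_\lambda(D)=O(\ell^3)$.

The tips at a vertex $x$ have total weight at most $(1+2t_0)\deg x$, since each walk either starts at $x$ or enters it through an edge. A cell carries at most $4\gamma$ outer edges, so

$$
\sum_\lambda\mu_\lambda\sigma_\lambda(D)\le4\gamma(1+2t_0)(1+2t_1)=O(\gamma\ell^4).
$$

Consequently, the symmetric kernel $\kappa(\lambda,\lambda')=\sum_D\sigma_\lambda(D)\sigma_{\lambda'}(D)$ satisfies

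$$
\sum_{\lambda'}\mu_{\lambda'}\kappa(\lambda,\lambda')\le\Delta\quad\text{for all }\lambda,\qquad\text{for some }\Delta=\Theta(\gamma\ell^7).\tag{9}
$$

#### A.2.4 Sampling the links

Put $p=1/(1536\Delta)$, and *draw* each link $\lambda$ independently with probability $p\mu_\lambda$. A drawn link $\lambda$ is *good* if the sum of $\kappa(\lambda,\lambda')$ over the other drawn links $\lambda'$ is at most $1/24$.

**Lemma A.5.** *A fixed set $\mathcal S$ of links of total weight $\mu$ contains at least $p\mu/2$ good links, except with probability $5e^{-\Omega(p\mu)}$.*

*Proof.* Order all the links. Call $\lambda$ *blocked* if the sum of $\kappa(\lambda,\lambda')$ over the earlier drawn links exceeds $1/48$. Let $\mu'$ be the total weight of the blocked links of $\mathcal S$, whether drawn or not. Then

$$
\mu'\le48\sum_{\lambda'\text{ drawn}}\ \sum_{\lambda\in\mathcal S}\mu_\lambda\kappa(\lambda,\lambda').
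$$

By (9), the outer sum has independent terms in $[0,\Delta]$ and mean at most $p\Delta\mu$. Hence $\mu'\le96p\Delta\mu=\mu/16$, except with probability $e^{-p\mu/3}$.

Let $m$ count the links of $\mathcal S$ that are both blocked and drawn. Whether a link is blocked is known before it is drawn, and $1+p\mu_\lambda\le e^{p\mu_\lambda}$. Revealing the draws in order therefore gives $\mathbb E[2^me^{-p\mu'}]\le1$. Thus

$$
\Pr[m\ge p\mu/8,\ \mu'\le\mu/16]\le e^{p\mu/16}2^{-p\mu/8}=e^{-\Omega(p\mu)}.
$$

The same bounds hold for the reverse order. Also, at least $3p\mu/4$ links of $\mathcal S$ are drawn, except with probability $e^{-p\mu/32}$. A drawn link that is blocked in neither order is good, and the lemma follows. ∎

Let $\mathcal L$ be the graph on the good links in which two links are adjacent if they have tips in a common hub.

**Lemma A.6.** *For some constant $C$ and some outcome of the draws, every graph of size at most $\tau/\ell^C$ is a minor of $\mathcal L$.*

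*Proof.* Let $\chi=\Theta(\ell^2)$ bound the number of rounds in (F5) for all $m\le N$. Give each edge link an independent uniform color in $\{1,\dots,\chi\}$. Mark each stub link independently with probability $1/(32\chi)$, and call the good marked stub links *ports*.

Fix a family $A$ as in (8). By Lemma A.5, (8) and Chernoff bounds, the following hold except with probability $O(\chi)e^{-\Omega(p\mu(A)/\chi)}$:

- at least $p\mu(A)/(4\chi)$ good links of each color have exactly one tip in $A$;
- at most $p\mu(A)/(4\chi)$ ports have their tip in $A$.

The function $\mu(\cdot)$ is the cut function of a weighted graph on the hubs, and every cut has weight at least $q/4$. Moreover, $pq/\chi=\Omega(\ell^2)$. By (F4) and a union bound, with probability $1-o(1)$ both statements hold for all such $A$. If there is only one hub, there is nothing to check.

Similarly, with probability $1-o(1)$ there are at least $p|Z|/(128\chi)$ ports. Fix an outcome with all these properties, and retain an even number $m$ of ports with $\tau/\ell^{O(1)}\le m\le N$.

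Now play the game of (F5) on these ports. Consider the bisection named in round $i$. Across any cut of the hubs, the net demand between its two halves is at most the number of ports on either side of the cut. It is therefore at most the number of good links of color $i$ that cross the cut. By the integral max-flow min-cut theorem, the two halves can be matched by link-disjoint paths of color $i$ between their hubs. A path may be empty. Answer with this matching.

Over all rounds, these paths give internally disjoint paths between ports in $\mathcal L$. So $\mathcal L$ has a simple minor on $m$ vertices with maximum degree at most $\chi$ and edge expansion $1/(2\chi)$. Apply (F6). ∎

#### A.2.5 Proof of Theorem 3.3

Every graph is a minor of a subcubic graph that has no isolated vertices and is larger by at most a constant factor. We may thus assume that $F$ has these properties. Apply Lemma A.6 to the graph obtained by subdividing each edge of $F$ twice. This gives a subgraph $\hat F$ of $\mathcal L$ that is a subdivision of $F$, in which each edge of $F$ becomes a path of length at least 3.

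For each edge $f=\lambda\lambda'$ of $\hat F$, independently do the following. Take tips $x$ of $\lambda$ and $x'$ of $\lambda'$ in a common hub $U$. Choose $y\in U$ with probability $\deg y/\operatorname{vol}U$, and choose walks from $\nu_{x,y}$ and $\nu_{x',y}$. Let $D_f$ be the union of the footprints of $\lambda$, $\lambda'$ and these two walks. Then $D_f$ is connected in $\mathcal J$, and

$$
\Pr[D\in D_f]\le\sigma_\lambda(D)+\sigma_{\lambda'}(D)\quad\text{for every cell }D.
$$

If $f$ and $f'$ share an end, then $D_f$ meets $D_{f'}$. Say that they *conflict* if they share no end but $D_f$ meets $D_{f'}$. The graph $\hat F$ is subcubic and its vertices are good links, so for every $f$,

$$
\sum_{f'}\Pr[f,f'\text{ conflict}]\le2\cdot3\cdot\tfrac1{24}=\tfrac14 .
$$

Let $P(S)$ be the probability that there is no conflict within a set $S$ of edges. We claim that $P(S\cup\{f\})\ge P(S)/2$ for $f\notin S$. Indeed, by independence and induction on $|S|$,

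$$
P(S\cup\{f\})\ge P(S)-\sum_{f'\in S}\Pr[f,f'\text{ conflict}]\,P(S\setminus\{f'\})\ge P(S)-\tfrac14\cdot2P(S).
$$

So there is an outcome with no conflicts. Fix one.

For a vertex $v$ of $F$, let $D_v$ be the union of the $D_f$ over the edges $f$ of $\hat F$ at $v$. These sets are connected and pairwise disjoint. For an edge $uv$ of $F$, take the union of the $D_f$ over its path, omitting the first and last edges. This union is connected and meets $D_u$ and $D_v$. It meets no other $D_w$, and it is disjoint from the corresponding union for every other edge. Hence $F$ is a minor of $\mathcal J$, and Lemma A.4 completes the proof. ∎

### A.3 Regret bound analysis

#### A.3.1 From an encoding to regret

**Lemma A.7.** *For every $d\ge1$, there are $c,C>0$ with the following property. Suppose that $G$ has $n$ vertices and encodes $k$ numbers with exponent $d$, where $1\le k\le n$. Let $T\ge n^C$ and $0\le\epsilon\le\sqrt T$. Then the conclusion of Theorem 3.4 holds with the coefficient of $\mathcal B_G(u)$ replaced by $c\sqrt{k\log T}$.*

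*Proof.* Set

$$
J=\lfloor c'\log T\rfloor,\quad K=kJ,\quad\eta=9^{-J}/16,\quad L=2\cdot3^Jn^d,\quad W=(n/\eta)^d,\quad\lambda=\frac1{n^dW}.
$$

Choose $c'$ small and then $C$ large, so that $J\ge1$, $K\le T$, $nWL^2\le\sqrt T$ and $20L/\lambda\le T^{1/4}$.

*The losses.* There are $K$ phases, each of $m=\lfloor T/K\rfloor$ rounds. Any remaining losses are zero. The phases are indexed by $(i,j)\in\{1,\dots,k\}\times\{1,\dots,J\}$ in lexicographic order. Phase $(i,j)$ produces a sign $\sigma_{ij}$. Put

$$
\theta_{ij}=\sum_{s<j}\sigma_{is}3^{-s},\qquad a_i=\sum_{s\le J}\sigma_{is}3^{-s},\qquad y_{ij}=3^j\big(v_i(a)-\theta_{ij}v_0\big).
$$

By condition 1 of Definition 3.1, $y_{ij}$ is determined before the phase starts, and $\|y_{ij}\|\le L$. During the phase, let $g_t=\xi_ty_{ij}/L$ with independent uniform signs $\xi_t$. Let $S_{ij}$ be the sum of these signs, and let $\sigma_{ij}$ be the sign of $S_{ij}$, taken to be $+1$ if $S_{ij}=0$.

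Each $\xi_t$ is independent of $w_t$ and of the current direction. Hence $\mathbb E\sum_t\langle g_t,w_t\rangle=0$.

*The comparator.* After the last phase, take $X$ from condition 2 and set $u=-\lambda Xv_0$. Then $\|u\|\le1$. Also $0<v_0^TXv_0\le2$, so $u\ne0$.

The number $\beta_{ij}=3^j(a_i-\theta_{ij})$ satisfies $\frac12\le\sigma_{ij}\beta_{ij}\le\frac32$. Condition 2 gives

$$
|y_{ij}^TXv_0-\beta_{ij}|\le2\cdot3^J\eta\le\tfrac14,\qquad|y_{ij}^TXy_{ij}-\beta_{ij}^2|\le4\cdot9^J\eta=\tfrac14 .
$$

Thus $\sigma_{ij}y_{ij}^TXv_0\ge\frac14$ and $y_{ij}^TXy_{ij}\le3$. Since $\mathbb E|S_{ij}|\ge\sqrt{m/3}$ and $m\ge T/(2K)$,

$$
\mathbb ER_T(u)\ge\frac\lambda{4L}\sum_{i,j}\mathbb E|S_{ij}|\ge\frac{\lambda\sqrt{KT}}{10L}.
$$

*The benchmark.* We have $\operatorname{Tr}(XH_T)\le\epsilon nW+3T/L^2\le4T/L^2$. For $\delta>0$, we also have $u^T(X+\delta I)^{-1}u\le\lambda^2v_0^TXv_0\le2\lambda^2$. Letting $\delta\to0$ gives $\mathcal B_G(u)\le3\lambda\sqrt T/L$ for every outcome. Therefore

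$$
\mathbb E\Big[R_T(u)-\frac{\sqrt K}{60}\mathcal B_G(u)\Big]\ge\frac{\lambda\sqrt{KT}}{20L}\ge T^{1/4}.
$$

The losses and $u$ are independent of the learner's randomness, so some fixed outcome of the signs achieves this bound. ∎

#### A.3.2 Proof of Theorem 3.4

For large $\tau$, choose $k\ge\tau/\log^{O(1)}\tau$ so that $F_k$ meets the size bound of Theorem 3.3. Apply Lemma A.2 three times: from $F_k$ to $G^*$, from $G^*$ to its crossbar expansion, and from that expansion to $G$. All these graphs have at most $n$ vertices. So $G$ encodes $k$ numbers with exponent $O(1)$.

For bounded $\tau\ge1$, the graph $G$ contains $K_2$, and so encodes one number by Lemma A.2. In both cases, Lemma A.7 gives the theorem. ∎

#### A.3.3 Proof of Proposition 3.5

Let $s=-\sum_tg_t$, summed over the rounds played so far. Let $s_j$ and $M_j$ be the restrictions to $J_j$ of $s$ and of the current $H_t$. Define

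$$
q_j=s_j^TM_j^{-1}s_j,\qquad\Phi_j=\det(M_j/\epsilon)^{-1/2}e^{q_j/4}.
$$

While all $q_j\le\Lambda$, the learner plays $w=\frac1{2n}\sum_j\Phi_jM_j^{-1}s_j$, with each term padded by zeros. Once some $q_j$ exceeds $\Lambda$, it plays zero for the rest of the game. Rank-one updates give the stated running time.

Consider a round before stopping. Let $g$ be the gradient restricted to $J_j$, and put $a=-g^TM_j^{-1}s_j$ and $b=g^TM_j^{-1}g$. Then $|a|\le\sqrt{\Lambda/\epsilon}\le1/3$. By the Sherman–Morrison formula, $q_j$ changes by $(2a+b-a^2)/(1+b)$, and $\det M_j$ is multiplied by $1+b$. Using $\ln(1+b)\ge b/(1+b)$, the new potential $\Phi_j'$ satisfies

$$
\ln\frac{\Phi_j'}{\Phi_j}\le\frac a2-\frac{a^2}4+\frac{b\,((1-a)^2-2)}{4(1+b)}\le\frac a2-\frac{a^2}4\le\ln\Big(1+\frac a2\Big).
$$

Summing over blocks and rounds gives $\sum_t\langle g_t,w_t\rangle\le1-\frac1n\sum_j\Phi_j$. Here the potentials are taken at the stopping time, or at time $T$ if the learner never stops.

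If some $q_j$ exceeds $\Lambda$, then at that moment $\Phi_j\ge(1+T)^{-(\tau+1)/2}e^{\Lambda/4}=nT$. By convexity, $R_T(u)\le1-T+T\|u\|\le1$.

Otherwise, at time $T$, the decomposition (2) gives, for every $X\in S(G)^{++}$,

$$
s^TXs=\sum_j\langle l_j,s\rangle^2\le\Lambda\sum_jl_j^TH_Tl_j=\Lambda\operatorname{Tr}(XH_T).
$$

Hence $R_T(u)\le1+\langle s,u\rangle\le1+\sqrt{\Lambda\,u^TX^{-1}u\operatorname{Tr}(XH_T)}$. Take the infimum over $X$. ∎

### A.4 Fixed gradient directions

*Proof of Proposition 3.6.* The matrix $H=H_T$ is deterministic. Put $s=-\sum_tg_t$ and

$$
\varrho^2=\sup_{X\in S(G)^{++}}\frac{s^TXs}{\operatorname{Tr}(XH)}.
$$

By the Cauchy–Schwarz inequality, $R_T(u)=\langle s,u\rangle\le\varrho\,\mathcal B_G(u)$.

Let $z_t=H^{-1/2}y_t$, so that $\sum_tz_tz_t^T\preceq I$. Let $Z=\sum_{t\ne r}\xi_t\xi_rz_tz_r^T$. Let $P$ be the orthogonal projection onto the space $H^{1/2}S(G)H^{1/2}$, which has dimension $n+|E(G)|$.

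A positive semidefinite matrix of trace 1 has Frobenius norm at most 1, so $\varrho^2\le1+\|PZ\|_F$. For every symmetric $B$ with $\|B\|_F=1$,

$$
\mathbb E\langle B,Z\rangle^2=2\sum_{t\ne r}(z_t^TBz_r)^2\le2 .
$$

Summing over an orthonormal basis of the space gives $\mathbb E\|PZ\|_F^2\le2(n+|E(G)|)$, and the proposition follows. ∎
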